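\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ok}{\mathcal{O}}
\newcommand{\Hel}{\mathcal{H}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{How Many Orderings Does a Drift Need?\\ The H\"older Threshold for Convex Combinations of Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-Ordered Diffusion Kernel encodes a drift as a combination $\sum_{i=1}^k\tau_i\nabla l_i$ of the gradients of $k$ ordering functions. To represent every drift exactly, $k$ must grow with the dimension $d$. We ask how large $k$ must be to approximate every drift. On a closed orientable manifold, with smooth orderings and positive speeds $\tau_i$ that sum to one, we prove that $k\geq2$ orderings approximate every smooth drift in $C^\alpha$ whenever $\alpha<1-1/k$, whatever the dimension. If $d\geq2k-1$ this is sharp, since a generic drift cannot be approximated for any $\alpha>1-1/k$. If $d\leq 2k-2$, every $\alpha<1$ is reached. The critical exponent is left open. Equivalently, $1-1/k$ is the threshold for the density of Clebsch representations with $k-1$ pairs. We also show that two bandwidth-dependent orderings make the continuum Laplacian of the Gaussian kernel converge uniformly, at rate $\varepsilon^{1/4}$, to the generator of any smooth SDE with non-degenerate isotropic noise. For $d\geq3$ and a generic drift, this exponent is optimal among pairs of uniformly Lipschitz orderings whose speeds sum to one and are smooth at the scale of the kernel.
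\end{abstract}

\section{Introduction}

Kernel methods turn local affinities between samples into differential operators on the manifold that carries them. Diffusion Maps recover the Laplace--Beltrami operator together with a drift tied to the sampling density \cite{CL}. Other normalisations reach any gradient drift \cite{Ban}, and local kernels reach any drift, provided that the whole vector field is supplied \cite{BS}. Soulsby, J{\o}rgensen, Ghosh and Shahrezaei \cite{ODK} recently proposed to supply much less. Their Ordered Diffusion Kernels (ODKs) take a scalar \emph{ordering function} $l$, such as a pseudotime, and a scalar speed $\tau$, and produce the drift $\tau\nabla l$. The appeal is that the number of unknown fields no longer grows with the dimension.

One ordering cannot describe a cycle, so they also introduce multi-Ordered Diffusion Kernels (mODKs), whose drift is $\sum_{i=1}^k\tau_i\nabla l_i$. They show that on a $d$-dimensional submanifold of $\R^n$ every drift takes this form with $k=\min(n,2d)$, and they warn that errors can accumulate when $k$ is large \cite[Section 3.1.1]{ODK}. Growth in $d$ cannot be avoided. The 1-form $\omega=\sum_{i\leq k}\tau_i\,\dd l_i$ satisfies $\omega\wedge(\dd\omega)^k=0$, which forces $k\geq d/2$ for a generic drift. It may therefore seem that the economy of orderings is lost as soon as the dynamics are general.

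A kernel, however, only ever approximates its generator. This suggests a different question: \emph{how many orderings are needed to approximate an arbitrary drift?} We show that the answer is set by the norm in which the error is measured, and stays bounded as the dimension grows. Take the speeds to be positive and to sum to one. On a closed orientable manifold, the least number of orderings that approximate every smooth drift in $C^\alpha$, for $0\leq\alpha<1$, is
\begin{equation}\label{eq:count}
\min\left\{\left\lfloor\frac1{1-\alpha}\right\rfloor+1,\ \left\lceil\frac d2\right\rceil+1\right\}.
\end{equation}
The only possible exceptions are $\alpha=\frac12,\frac23,\frac34,\dots$, where the number may be one less. Allowing arbitrary speeds lowers it by at most one.

The same expressions have a long history in fluid mechanics, where $\dd z+\sum_ju_j\,\dd v_j$ is called a Clebsch representation \cite{Cle}. A single pair $(u,v)$ is obstructed globally by helicity \cite{AK}, and can fail locally at zeros of the vorticity \cite{GH}. Yoshida \cite{Yos} obtains exact representations with a number of pairs that grows linearly in $d$. The closest approximation result we know is that of Chern, Kn\"oppel, Pinkall and Schr\"oder \cite{CKPS}, who approximate three-dimensional velocity fields in mean square by sphere-valued Clebsch maps. Uniform approximation by two orderings, with no rate, can also be extracted from the holonomic approximation theorem \cite{EM}. To our knowledge, the H\"older threshold has not been determined before for any positive number of pairs.

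The obstruction above the threshold is an application of the known H\"older continuity of Jacobians \cite{BN,Zus}. Our contribution is the construction that reaches the threshold, and it borrows several ideas. Approximately parallel sections are built from a coloured net, as by Donaldson \cite{Don}. Errors are removed by successive corrugations, as by Nash \cite{Nash} and in the H\"older theory of isometric embeddings \cite{CDS}. The corrugations are placed on disjoint cross-sections of a flow, as in Bowen and Walters \cite{BW}. Iterating one step with a large fixed ratio, and then letting the ratio grow, is how Wenger and Young \cite{WY} reach the sharp exponent $2/3$ for maps into the Heisenberg group (see \cite{Sch} for other Pfaffian constraints). Those works control a H\"older map, whereas we control only the form that a smooth map induces. The scaling we aim for was suggested by quantitative homotopy theory \cite{Man}. The new step is to fold the zero set of a section in all of its normal directions, with almost no waste of volume, until the drift is nearly a gradient along it.

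Section \ref{sec:setup} fixes the classes of drifts and the obstruction. Section \ref{sec:main} states the threshold, the trade-off between accuracy and roughness behind it, and the convergence rate of a kernel with two orderings. Section \ref{sec:examples} gives two examples, and Appendix \ref{app} contains the proofs.

\section{Problem Setup}\label{sec:setup}

Throughout, $\M\subset\R^n$ is a closed, connected, smooth submanifold of dimension $d\geq1$ with the inherited metric. A \emph{drift} is a smooth vector field $b$, which we identify with the 1-form $\omega=b^\flat$. Given a smooth noise level $\rho>0$, the associated generator is $\mathcal Lf=b\cdot\nabla f+\frac12\rho^2\Delta f$. We measure errors in the H\"older norms $C^\alpha$, $0\leq\alpha<1$, where $C^0$ is the uniform norm. These are natural here because $\norm{b-b'}_{C^\alpha}$ is comparable to the distance between the two generators as operators from $C^{2,\alpha}$ to $C^\alpha$.

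\subsection{Multi-Ordered Drifts}

An ordering function is for us any smooth $l:\M\to\R$. It can be made Morse by an arbitrarily small perturbation, so that its level sets foliate $\M$ away from finitely many points. We absorb the scale factors $\kappa_i$ of \cite{ODK} into the speeds.

\begin{definition}[Multi-Ordered Drifts]
Let $\mathcal F_k$ be the set of drifts $\sum_{i=1}^k\tau_i\nabla l_i$ with $\tau_i,l_i\in C^\infty(\M)$. Let $\Ok_k\subset\mathcal F_k$ consist of those that admit such a representation with $\tau_i>0$ and $\sum_i\tau_i\equiv1$.
\end{definition}

One may think of the $l_i$ as the pseudotimes of $k$ lineages, and of $\tau_i(x)$ as the share of lineage $i$ in the state $x$. The normalisation costs at most one ordering.

\begin{lemma}\label{lem:clebsch}
A drift lies in $\Ok_k$ if and only if, for some smooth real functions $z,u_j,v_j$,
\begin{equation}\label{eq:clebsch}
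\omega=\dd z+\sum_{j=1}^{k-1}u_j\,\dd v_j .
\end{equation}
In particular $\Ok_k\subset\mathcal F_k\subset\Ok_{k+1}$, and $\Ok_k$ contains every $\sum_{i\le k}\tau_i\nabla l_i$ with $\sum_i\tau_i\equiv1$, whatever the signs of the speeds.
\end{lemma}
\begin{proof}
If $\sum_i\tau_i=1$, then $\sum_i\tau_i\,\dd l_i=\dd l_k+\sum_{j<k}\tau_j\,\dd(l_j-l_k)$. Conversely, replace $(u_j,v_j)$ by $(u_j/C,Cv_j)$ so that $|u_j|\leq1/(2k^2)$. Put $l_k=z-\frac1k\sum_jv_j$ and, for $j<k$, put $l_j=l_k+v_j$ and $\tau_j=\frac1k+u_j$. With $\tau_k=1-\sum_{j<k}\tau_j$, all speeds are at least $1/(2k)$.
\end{proof}

\subsection{Helicity}

\begin{definition}[Helical Drifts]
For a closed oriented submanifold $\Sigma\subset\M$ of dimension $2k-1$, set
\begin{equation}
\Hel_\Sigma(\omega)=\int_\Sigma\omega\wedge(\dd\omega)^{k-1}.
\end{equation}
A drift is \emph{$k$-helical} if $\Hel_\Sigma(\omega)\neq0$ for some such $\Sigma$.
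\end{definition}

For $k=1$ this is the circulation around a loop, and for $k=2$, $\Sigma=\M$ it is the helicity of hydrodynamics. Suppose that $d\geq2k$, or that $d=2k-1$ and $\M$ is orientable. Then the $k$-helical drifts are \emph{generic}, by which we mean that they form an open dense set in the $C^\infty$ topology. Indeed, take $\Sigma$ to be a small sphere in the first case and $\M$ in the second. The continuous polynomial $\Hel_\Sigma$ is non-zero on any extension of the pull-back of the standard contact form under a degree-one map $\Sigma\to S^{2k-1}$. Its zero set therefore has empty interior.

\section{Main Results}\label{sec:main}

\begin{theorem}[H\"older Threshold]\label{thm:holder}
Let $k\geq2$ and $0\leq\alpha<1$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $\alpha<1-1/k$, or if $d\leq2k-2$, then every drift is a $C^\alpha$-limit of drifts in $\Ok_k$.
\item If $\alpha>1-1/k$, then no $k$-helical drift is a $C^\alpha$-limit of drifts in $\Ok_k$.
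\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app:flex} and \ref{app:rigid}.
\end{proof}

The orderings in (i) are globally defined and real-valued, and no assumption is made on the topology of $\M$ or on the zeros of the drift.

\begin{corollary}[Number of Orderings]\label{cor:count}
Let $\M$ be orientable, let $0\leq\alpha<1$, and let $k(\alpha)$ be the least $k$ such that every drift is a $C^\alpha$-limit of drifts in $\Ok_k$. If $\alpha\notin\{\frac12,\frac23,\frac34,\dots\}$, then $k(\alpha)$ is given by \eqref{eq:count}. At these exponents it equals \eqref{eq:count} or is one less. The corresponding number for $\mathcal F_k$ is $k(\alpha)$ or $k(\alpha)-1$, and for $\alpha<\frac12$ both numbers equal $2$.
\end{corollary}
\begin{proof}
One ordering never suffices, even with an arbitrary speed. Let $b$ be the unit tangent field along an embedded loop. If $\norm{\tau\nabla l-b}_\infty<1$, then the derivative of $l$ along the loop never vanishes, which is impossible. The rest follows from Theorem \ref{thm:holder}, Lemma \ref{lem:clebsch}, and the existence of $k$-helical drifts for $d\geq2k-1$.
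\end{proof}

\subsection{Accuracy against Roughness}

The threshold reflects a trade-off. With few orderings, an accurate drift must be a rough one. Define
\begin{equation}
R_k(b,\delta)=\inf\left\{\norm{b'}_{C^1}:\ b'\in\Ok_k,\ \norm{b'-b}_\infty\leq\delta\right\}.
\end{equation}

\begin{theorem}[Cost of Accuracy]\label{thm:cost}
Let $k\geq2$ and let $b$ be a drift.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For every $\gamma>1/(k-1)$ there is $C$ with $R_k(b,\delta)\leq C\delta^{-\gamma}$ for $0<\delta\leq1$. If $d\leq2k-2$, this holds with $\gamma=0$.
\item If $b$ is $k$-helical, there is $c>0$ with $R_k(b,\delta)\geq c\,\delta^{-1/(k-1)}$ for all small $\delta$.
\end{enumerate}
In particular $R_k(b,\delta)=\delta^{-1/(k-1)+o(1)}$ for every $k$-helical drift.
\end{theorem}
\begin{proof}
See Appendices \ref{app:flex} and \ref{app:rigid}.
\end{proof}

As a guide to the proof, we describe where the exponent comes from. Put $m=k-1$ and fix a small period $a$. We look for $\psi:\M\to\C^m$ whose phase advances like $\omega/a$, and which otherwise varies on a length scale $r$. Where $|\psi|\geq1$, its phases supply $m$ Clebsch pairs that reproduce $\omega$ with error $a/r$. Around the zero set of $\psi$, which typically has codimension $2m$, the potential $z$ must take over, so $\omega$ must be within some $\delta$ of $\dd z$ there.

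We begin with $r\approx\sqrt a$ and $\delta\approx1$. We then repeatedly fold the tube around the zero set, making it $\lambda$ times thinner in each of its $2m$ normal directions and $\lambda^{2m}$ times longer. The same circulation is now spread over a longer path, so $\delta$ falls by $\lambda^{2m}$, and $r^{2m}/\delta\approx a^m$ is nearly conserved. We stop when $\delta=a/r$, which gives $\delta\approx r^{m/(m+1)}$. An error of this size at scale $r$ is small in $C^\alpha$ when $\alpha<m/(m+1)$.

\subsection{Kernels with Two Orderings}

Since the orderings oscillate, they must be matched to the bandwidth of the kernel. Up to a factor that depends only on $x$, the mODK of \cite{ODK} with Gaussian profile and two orderings is
\begin{equation}\label{eq:kernel}
K_\varepsilon(x,y)=\exp\left(-\frac{\norm{y-x}^2}{2\varepsilon\rho(x)^2}+\frac1{\rho(x)^2}\sum_{i=1}^2\tau_i(x)\big(l_i(y)-l_i(x)\big)\right).
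\end{equation}
Its continuum Laplacian and its consistency error are
\begin{equation}
L_\varepsilon f(x)=\frac{\int_\M K_\varepsilon(x,y)(f(y)-f(x))\,\dd y}{\varepsilon\int_\M K_\varepsilon(x,y)\,\dd y},\qquad
E_\varepsilon=\sup_{\norm f_{C^3}\leq1}\norm{L_\varepsilon f-\mathcal Lf}_\infty .
\end{equation}

\begin{definition}[Resolved Family]\label{def:resolved}
A family of smooth orderings and speeds $(l_1,l_2,\tau_1,\tau_2)$, indexed by $\varepsilon\in(0,1]$, is \emph{resolved} if $\tau_1+\tau_2\equiv1$ and if $\norm{\nabla l_i}_\infty$ and $\varepsilon^{j/2}\norm{\nabla^j\tau_i}_\infty$ are bounded in $\varepsilon$ for each $j\geq0$.
\end{definition}

Thus the orderings are uniformly Lipschitz, and the speeds vary no faster than the kernel width $\sqrt\varepsilon$.

\begin{theorem}[Convergence with Two Orderings]\label{thm:kernel}
Let $b$ be a drift and let $\rho>0$ be smooth.
\begin{enumerate}[label=(\roman*),noitemsep]
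\item There is a resolved family, with speeds in $[\frac14,\frac34]$, for which $E_\varepsilon=O(\varepsilon^{1/4})$ as $\varepsilon\to0$.
\item If $b$ is $2$-helical, then for every resolved family and every $\gamma>\frac14$ we have $E_\varepsilon\geq\varepsilon^\gamma$ for all small $\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:kernel}.
\end{proof}

The orderings in (i) are given by the closed formula \eqref{eq:explicit}. They oscillate at the scale of the kernel, and are amplified in advance to compensate for its smoothing.

\section{Examples}\label{sec:examples}

\subsection{A Cyclic Drift}
The torus experiment of \cite{ODK} uses the drift $\omega=(2+\sin\theta)\,\dd\theta$. Its orbits are cycles, so it is handled there by a local ordering function. Two global orderings represent it exactly, by Lemma \ref{lem:clebsch} and the identity
\[
\omega=\dd(-\cos\theta-\sin2\theta)+4\cos\theta\,\dd(\sin\theta).
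\]
The proof of Theorem \ref{thm:kernel} applies the same device to a rapidly turning phase.

\subsection{A Helical Drift}
On the flat torus $(\R/2\pi\mathbb Z)^3$, the shear $\omega=\sin x_3\,\dd x_1+\cos x_3\,\dd x_2$ has $\omega\wedge\dd\omega=\dd x_1\wedge\dd x_2\wedge\dd x_3$, so it is $2$-helical. It is a $C^\alpha$-limit of $\Ok_2$ for $\alpha<\frac12$, but for no $\alpha>\frac12$. Uniform accuracy $\delta$ within $\Ok_2$ costs a $C^1$ norm of $\delta^{-1+o(1)}$. Within $\Ok_3$ the $C^1$ norm can be kept bounded, and every $\alpha<1$ is reached.

\section{Conclusion}

The number of orderings needed to represent a general drift grows with the dimension, but the number needed to approximate it in a fixed H\"older norm does not. With speeds that sum to one, $k$ orderings reach every exponent below $1-1/k$. On orientable manifolds of dimension at least $2k-1$, helicity stops them from going further. In particular, four scalar fields (two orderings, one weight and the noise level) suffice for an mODK to converge to any smooth SDE with non-degenerate isotropic noise on a closed manifold.

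\paragraph{Limitations:} We do not decide the critical case $\alpha=1-1/k$, nor the range $\alpha>1-1/k$ on non-orientable manifolds of dimension exactly $2k-1$. For arbitrary speeds and $\alpha\geq\frac12$, the count is located only to within one of $k(\alpha)$. The exponents are independent of the dimension, but the constants are not, and ours are very large. The orderings depend on the drift and on the accuracy required. They oscillate rapidly, so they should not be read as pseudotimes. Theorem \ref{thm:kernel} concerns the continuum operator and says nothing about sampling error.

\paragraph{Future Directions:} Lemma \ref{lem:clebsch} places the threshold for $\mathcal F_k$, when $d\geq2k+2$, between $1-1/k$ and $1-1/(k+1)$. Finding it would show whether a free total speed is worth a whole ordering. It would also be useful to know the optimal kernel rate with three or more orderings.

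\appendix
\numberwithin{equation}{section}
\section{Proofs of Main Results}\label{app}

Fix $\omega=b^\flat$ and put $m=k-1\geq1$. Constants $C,c>0$ may change from line to line. They depend on $\M$, $\omega$ and $k$, but not on the parameters $a,r,\delta,\lambda$ unless a subscript says so. For $0<a\leq1$ and a map $\psi$ from $\M$ to a complex vector space, write
\[
D_a\psi=\dd\psi-\ii a^{-1}\omega\,\psi .
\]
We extend $D_a$ to tensors using the Levi-Civita connection.

Fix $s_0>0$ smaller than a quarter of the injectivity radius. On $B(p,2s_0)$ define $g_p(x)=\omega_p(\exp_p^{-1}x)$. The derivatives of $g_p$ of each order are bounded uniformly in $p$, and
\begin{equation}\label{eq:gp}
g_p(p)=0,\qquad|\dd g_p-\omega|(x)\leq C\dist(p,x).
\end{equation}
For $0<s\leq s_0$, let $\mathcal P_s$ be a maximal $s$-separated subset of $\M$. Choose smooth functions $\chi_p\geq0$, $p\in\mathcal P_s$, supported in $B(p,2s)$, with $\sum_p\chi_p^2=1$ and $|\nabla^j\chi_p|\leq C_js^{-j}$. By volume comparison and greedy colouring, $\mathcal P_s$ splits into $N$ classes (some possibly empty), with $N$ independent of $s$, such that the balls $B(p,2s)$ within each class are disjoint. Let $\Sph$ be the unit sphere of $\C^N$.

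\begin{lemma}[Approximate Phases]\label{lem:phase}
For every $0<a\leq1$ there is a smooth map $\xi_a:\M\to\Sph$ with $|D_a\xi_a|\leq Ca^{-1/2}$ and $|\nabla^j\xi_a|\leq C_ja^{-j}$ for all $j$.
\end{lemma}
\begin{proof}
Take $s=s_0\sqrt a$, and let each coordinate of $\xi_a$ be the sum of $\chi_pe^{\ii g_p/a}$ over one class. The supports within a class are disjoint, so $|\xi_a|=1$. By \eqref{eq:gp},
\[
D_a(\chi_pe^{\ii g_p/a})=\big(\dd\chi_p+\ii a^{-1}\chi_p(\dd g_p-\omega)\big)e^{\ii g_p/a}=O(1/s+s/a).
\]
The other bounds follow from the product rule.
\end{proof}

\subsection{From Sections to Orderings}

\begin{definition}
Fix $0<a\leq1$. An \emph{$(r,\delta)$-pair} consists of a Lipschitz map $\psi:\M\to\C^m$ and a smooth function $z:\M\to\R$ such that
\[
|D_a\psi|\leq1/r\ \text{ almost everywhere},\qquad|\omega-\dd z|\leq\delta\ \text{ on the \emph{core} }\{|\psi|<1\}.
\]
The pair is \emph{smooth} if $\psi$ is smooth.
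\end{definition}

\begin{lemma}\label{lem:convert}
If there is an $(r,\delta)$-pair with $r\leq\sqrt a$ and $\delta\leq a/r$, then there is $\omega'\in\Ok_k$ with
\[
\norm{\omega'-\omega}_\infty\leq Ca/r,\qquad\norm{\omega'-\omega}_{C^1}\leq Ca/r^2 .
\]
\end{lemma}
\begin{proof}
The radial retraction onto the unit ball is $1$-Lipschitz and commutes with multiplication by $e^{\ii t}$. Composing $\psi$ with it preserves the core and the bound on $D_a\psi$, so we may assume $|\psi|\leq1$.

We first smooth the pair. Let $s=cr$ and $p\in\mathcal P_s$. On $B(p,2s)$, \eqref{eq:gp} and $r^2\leq a$ give $|\dd(e^{-\ii g_p/a}\psi)|\leq C/r$, with $C$ independent of $c\leq s_0$. Fix $c$ so small that
\begin{equation}\label{eq:close}
|e^{\ii g_p(x)/a}\psi(p)-\psi(x)|\leq\tfrac18\qquad\text{for }x\in B(p,2s),
\end{equation}
and define
\[
\hat\psi=\sum_p\chi_p^2\,e^{\ii g_p/a}\psi(p),\qquad\hat z=\sum_p\chi_p^2\,\big(z(p)+g_p\big).
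\]
Then $|\hat\psi|\leq1$ and $|\hat\psi-\psi|\leq\frac18$. We have $D_a(\chi_p^2e^{\ii g_p/a})=\beta_pe^{\ii g_p/a}$, where $\beta_p=\dd(\chi_p^2)+\ii a^{-1}\chi_p^2(\dd g_p-\omega)$ satisfies $|\beta_p|\leq C/r$ and $|\nabla\beta_p|\leq C/r^2$. Since also $a^{-1}|\dd g_p-\omega|\leq C/r$ on $B(p,2s)$,
\begin{equation}\label{eq:psihat}
|D_a\hat\psi|\leq C/r,\qquad|D_aD_a\hat\psi|\leq C/r^2 .
\end{equation}

Suppose that $|\hat\psi(x)|\leq\frac12$ and $x\in B(p,2s)$. By \eqref{eq:close}, $|\psi|\leq\frac78$ on all of $B(p,2s)$, so this ball lies in the core. On it, the function $f_p=z(p)+g_p-z$ satisfies $|\dd f_p|\leq\delta+Cs\leq Ca/r$ and vanishes at $p$, so $|f_p|\leq Ca$. Since $\sum_p\dd(\chi_p^2)=0$,
\[
\dd\hat z-\omega=\sum_p\Big(\chi_p^2\,(\dd g_p-\omega)+f_p\,\dd(\chi_p^2)\Big).
\]
Differentiating this once involves only first derivatives of $f_p$. Hence
\begin{equation}\label{eq:zhat}
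|\dd\hat z-\omega|\leq Ca/r,\qquad|\nabla(\dd\hat z-\omega)|\leq Ca/r^2\qquad\text{on }\{|\hat\psi|\leq\tfrac12\}.
\end{equation}

Fix a smooth real function $\phi$ with $\phi(t)=t^{-1/2}$ for $t\geq\frac14$, and put $\varphi=\phi(|\hat\psi|^2)\hat\psi$. Then $\varphi$ is bounded, satisfies \eqref{eq:psihat}, and has $|\varphi|=1$ where $|\hat\psi|\geq\frac12$. Write the coordinates of $e^{-\ii\hat z/a}\varphi$ as $X_j+\ii Y_j$, and set
\[
\omega'=\dd\hat z+a\sum_{j=1}^m(X_j\,\dd Y_j-Y_j\,\dd X_j)=\dd\Big(\hat z-a\sum_{j=1}^mX_jY_j\Big)+\sum_{j=1}^m2aX_j\,\dd Y_j .
\]
By Lemma \ref{lem:clebsch}, $\omega'\in\Ok_k$. A direct computation gives
\[
\omega'-\omega=(1-|\varphi|^2)(\dd\hat z-\omega)+a\operatorname{Im}(\bar\varphi\cdot D_a\varphi).
\]
The first term vanishes where $|\hat\psi|\geq\frac12$. Elsewhere it is controlled by \eqref{eq:zhat} and $|\dd|\varphi|^2|\leq C/r$. The second term is controlled by \eqref{eq:psihat}, since $\nabla(\bar\varphi\cdot D_a\varphi)=\overline{D_a\varphi}\otimes D_a\varphi+\bar\varphi\cdot D_aD_a\varphi$.
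\end{proof}

\subsection{Folding the Core}

The next lemma folds a straight tube in $\R^q\times\R$. The function $Z$ measures progress along the folded tube.

\begin{lemma}[Folded Tube]\label{lem:fold}
Let $q\geq1$. There are $A>1$ and $C$, depending only on $q$, such that for every $\lambda\geq128$ there are smooth maps $F:\R^q\times\R\to\R^q$ and $Z:\R^q\times\R\to[0,1]$ satisfying:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $F(v,s)=Av$ if $|v|\geq1$ or $s\notin[\frac18,\frac78]$, and $|\dd F|\leq C\lambda$ everywhere;
\item $Z(v,s)=0$ for $s\leq\frac14$, and $Z(v,s)=1$ for $s\geq\frac34$;
\item $|\dd Z|\leq C\lambda^{-q}$ on $\{|F|<1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w\geq0$ be a smooth function on $\R$ that vanishes exactly on $[-\frac12,\frac12]$, and set
\[
H(y,\phi)=2\pi\,\frac{\int_0^\phi w(y-\sin t)\,\dd t}{\int_0^{2\pi}w(y-\sin t)\,\dd t}.
\]
The denominator is positive because the range of $\sin$ has length $2$. The function $H$ is non-decreasing in $\phi$, with $H(y,0)=0$ and $H(y,\phi+2\pi)=H(y,\phi)+2\pi$. Thus $|H-\phi|\leq2\pi$, and $\partial_yH$ is periodic in $\phi$. On the band $\{|y-\sin\phi|\leq\frac12\}$ we have $\partial_\phi H=0$ and $|\partial_yH|\leq C$.

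Let $\chi:\R\to[0,1]$ be smooth, supported in $[-\frac12,\frac12]$ and equal to $1$ on $[-\frac14,\frac14]$. Starting from $t_0=s$ and $c_0=1$, define the following functions of $(v,s)$ for $j=1,\dots,q$:
\[
G_j=v_j-c_{j-1}\sin(\lambda t_{j-1}),\qquad t_j=H(v_j,\lambda t_{j-1}),\qquad c_j=c_{j-1}\,\chi\big(v_j-\sin(\lambda t_{j-1})\big).
\]
If $j\geq1$ and $c_j\neq0$, then $(v_j,\lambda t_{j-1})$ lies in the band, so $\dd t_j=\partial_yH\,\dd v_j$. Therefore $c_j|\dd t_j|\leq C$ everywhere, for $0\leq j\leq q$. It follows by induction that $|\dd c_j|\leq C\lambda$, and then that $|\dd G_j|\leq C\lambda$. Write $G=(G_1,\dots,G_q)$, so that $|G-v|\leq\sqrt q$.

If $|G|<\frac14$, then $c_{j-1}=1$ implies $c_j=\chi(G_j)=1$. So $c_q=1$, and $|\dd t_q|\leq C$ at such points. Moreover $|t_j-\lambda t_{j-1}|\leq2\pi$ everywhere, which gives $|\lambda^{-q}t_q-s|\leq4\pi/\lambda<\frac18$.

Let $\Gamma:\R\to[0,1]$ be smooth, equal to $0$ below $\frac38$ and to $1$ above $\frac58$. Put $Z_0=\Gamma(\lambda^{-q}t_q)$, which satisfies (b). Let $R=\sqrt q+2$. Let $\chi_0:\R^q\times\R\to[0,1]$ be a smooth cut-off, supported in $\{|v|<R\}\times(\frac18,\frac78)$ and equal to $1$ on $\{|v|\leq R-1\}\times[\frac14,\frac34]$. Put $F_0=v+\chi_0\,(G-v)$, so that $|\dd F_0|\leq C\lambda$.

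At a point where $|F_0|<\frac14$ and $\dd Z_0\neq0$, we have $|v|\leq R-1$ and $s\in[\frac14,\frac34]$. Hence $F_0=G$ and $|\dd Z_0|\leq C\lambda^{-q}$ there. Now take $F(v,s)=4F_0(Rv,s)$, $Z(v,s)=Z_0(Rv,s)$ and $A=4R$.
\end{proof}

On $\M$ there is no global coordinate along the core and no global frame normal to it. We replace them by two auxiliary points $\zeta,\xi\in\Sph$. The phase of $\zeta$ fixes the frame, and the phase of $\xi$ plays the part of $s$. Below, $\partial_\theta$ denotes differentiation along the action $\xi\mapsto e^{\ii\theta}\xi$.

\begin{lemma}[Equivariant Model]\label{lem:model}
For every $\lambda\geq128$ there are smooth maps $\Psi:\C^m\times\Sph\times\Sph\to\C^m$ and $W:\C^m\times\Sph\times\Sph\to\R$ such that, with $A>1$ and $C$ independent of $\lambda$:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\Psi(e^{\ii t}v,e^{\ii t}\zeta,\xi)=e^{\ii t}\Psi(v,\zeta,\xi)$ and $W(e^{\ii t}v,e^{\ii t}\zeta,\xi)=W(v,\zeta,\xi)$;
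\item $\Psi=Av$ for $|v|\geq1$, and $|\partial_v\Psi|+|\partial_\theta\Psi|\leq C\lambda$ everywhere;
\item $|\partial_vW|+|1-\partial_\theta W|\leq C\lambda^{-2m}$ on $\{|\Psi|<1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the circle bundle $\mathbb{CP}^{N-1}\times\Sph\to\mathcal B=\mathbb{CP}^{N-1}\times\mathbb{CP}^{N-1}$. Given a compact set $K_\nu\subset\mathcal B$ and a smooth lift $(\zeta_\nu,\xi_\nu)$ of a neighbourhood of $K_\nu$ to $\Sph\times\Sph$, call $\{([\zeta_\nu(\beta)],\xi_\nu(\beta)):\beta\in K_\nu\}$ a \emph{slice}. We claim that there are finitely many pairwise disjoint slices such that the interiors of the $K_\nu$ cover $\mathcal B$.

Cover $\mathcal B$ by finitely many compact sets, each with a lift defined on a neighbourhood, and treat these sets one at a time. The union of the slices already chosen is compact and meets each fibre in a finite set. So each point of the current set has a compact neighbourhood and an open interval of angles in $(0,2\pi)$ with the following property: rotating the current lift over that neighbourhood by any of those angles gives a slice that misses all earlier ones. Choose finitely many of these neighbourhoods whose interiors cover the current set, and choose distinct angles for them. The new slices are disjoint from one another and from the earlier ones. This proves the claim.

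By compactness there is $\eta\in(0,1)$ such that the \emph{boxes} swept out by rotating the slices through angles in $[0,\eta]$ are still pairwise disjoint. Take a smooth partition of unity $(\pi_\nu)$ on $\mathcal B$ and smooth cut-offs $\varkappa_\nu:\mathcal B\to[0,1]$, supported in the interior of $K_\nu$, with $\varkappa_\nu=1$ on $\supp\pi_\nu$. None of these choices depends on $\lambda$.

Let $F,Z$ be given by Lemma \ref{lem:fold} with $\R^q=\C^m$, so $q=2m$. When $\beta=([\zeta],[\xi])\in K_\nu$, write $\zeta=e^{\ii t_\nu}\zeta_\nu(\beta)$ and $\xi=e^{\ii\theta_\nu}\xi_\nu(\beta)$ with $0\leq\theta_\nu<2\pi$. Put $y_\nu=(e^{-\ii t_\nu}v,\theta_\nu/\eta)$, and define
\[
\Psi=Av+\sum_\nu\varkappa_\nu(\beta)\big(e^{\ii t_\nu}F(y_\nu)-Av\big),\qquad
W=\sum_\nu\pi_\nu(\beta)\big(\theta_\nu-2\pi Z(y_\nu)\big).
\]
Both maps are smooth across the jump of $\theta_\nu$. Indeed, the $\nu$-th term of $\Psi$ vanishes near the jump, and in $W$ the jump of $2\pi Z(y_\nu)$ cancels that of $\theta_\nu$.

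Property (a) holds because $y_\nu$ is invariant under the action in question. Property (b) holds because $\beta$ and $t_\nu$ are constant along $\partial_v$ and $\partial_\theta$. For the same reason,
\[
|\partial_vW|+|1-\partial_\theta W|\leq C\sum_\nu\pi_\nu(\beta)\,|\dd Z(y_\nu)| .
\]
If the $\nu$-th term on the right is non-zero, then $\varkappa_\nu(\beta)=1$ and $([\zeta],\xi)$ lies in the $\nu$-th box. Each term of the sum defining $\Psi$ vanishes outside its own box, so $\Psi=e^{\ii t_\nu}F(y_\nu)$ at this point. Lemma \ref{lem:fold}(c) now gives (c).
\end{proof}

\begin{lemma}[One Stage]\label{lem:stage}
There is $C_*\geq1$, and for each $\lambda\geq128$ there is $c_\lambda\in(0,1]$, with the following property. If there is a smooth $(r,\delta)$-pair with $r\leq c_\lambda\sqrt a$ and $a\leq r\delta\leq1$, then there is a smooth $\big(r/(C_*\lambda),\,C_*\lambda^{-2m}\delta\big)$-pair for the same $a$.
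\end{lemma}
\begin{proof}
Let $(\psi,z)$ be the given pair and let $a'=r\delta$. Using Lemma \ref{lem:phase}, put $\zeta=\xi_a$ and $\xi=e^{-\ii z/a'}\xi_{a'}$. Define
\[
\psi'=\Psi(\psi,\zeta,\xi),\qquad z'=z+a'W(\psi,\zeta,\xi).
\]
Write $\sigma=(\omega-\dd z)/a'$, so that $|\sigma|\leq1/r$ on the core of $\psi$. Since $a'\geq a$,
\[
\dd\psi=\ii a^{-1}\omega\,\psi+D_a\psi,\qquad\dd\zeta=\ii a^{-1}\omega\,\zeta+O(a^{-1/2}),\qquad\dd\xi=\ii\sigma\xi+O(a^{-1/2}).
\]
By Lemma \ref{lem:model}(a), the two terms containing $a^{-1}\omega$ together contribute $\ii a^{-1}\omega\,\psi'$ to $\dd\psi'$, and contribute nothing to $\dd z'$. All first derivatives of $\Psi$ and $W$ are bounded by some $C_\lambda$ on the compact set $\{|v|\leq1\}$. On the core of $\psi$, the chain rule therefore gives
\begin{align*}
D_a\psi'&=\partial_v\Psi\,[D_a\psi]+\sigma\,\partial_\theta\Psi+e_1,\\
(\omega-\dd z')/a'&=(1-\partial_\theta W)\,\sigma-\partial_vW\,[D_a\psi]+e_2,
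\end{align*}
with $|e_1|+|e_2|\leq C_\lambda a^{-1/2}$. Choose $c_\lambda$ so that $r\leq c_\lambda\sqrt a$ implies $C_\lambda a^{-1/2}\leq\lambda^{-2m}/r$.

Lemma \ref{lem:model}(b) now gives $|D_a\psi'|\leq C\lambda/r$ on the core of $\psi$. Off that core we have $\psi'=A\psi$ and $D_a\psi'=AD_a\psi$, so the same bound holds. As $A>1$, the core of $\psi'$ is contained in the core of $\psi$. On it, Lemma \ref{lem:model}(c) gives $|\omega-\dd z'|\leq Ca'\lambda^{-2m}/r=C\lambda^{-2m}\delta$.
\end{proof}

\subsection{Approximation below the Threshold}\label{app:flex}

\begin{proof}[Proof of Theorem \ref{thm:cost}(i)]
The set $\Ok_k$ is invariant under scaling, so we may assume $\norm\omega_\infty\leq1$. Since $R_k$ is non-increasing in $\delta$, it is enough to treat small $\delta$.

Fix $\lambda\geq128$ and let $a\leq c_\lambda^2$. Then $(\psi,z)=(0,0)$ is a smooth $(r_0,1)$-pair with $r_0=c_\lambda\sqrt a\geq a$. Put
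\[
r_j=r_0(C_*\lambda)^{-j},\qquad\delta_j=(C_*\lambda^{-2m})^j,\qquad\text{so that}\qquad r_j\delta_j=r_0\lambda^{-(2m+1)j}.
\]
Let $J$ be the first index with $r_J\delta_J<a$. Lemma \ref{lem:stage} applies $J$ times and produces an $(r_J,\delta_J)$-pair, which satisfies the hypotheses of Lemma \ref{lem:convert}.

Up to factors bounded above and below in terms of $\lambda$, we have $\lambda^{(2m+1)J}\asymp a^{-1/2}$. With $\vartheta=\log C_*/\log\lambda$, this gives
\[
r_J\asymp a^{\frac12+\frac{1+\vartheta}{4m+2}} .
\]
Lemma \ref{lem:convert} then yields $\omega'\in\Ok_k$ with
\[
\norm{\omega'-\omega}_\infty\leq C_\lambda\,a^{\frac{2m-\vartheta}{4m+2}},\qquad
\norm{\omega'-\omega}_{C^1}\leq C_\lambda\,a^{-\frac{2+2\vartheta}{4m+2}} .
\]
Given $\gamma>1/m$, choose $\lambda$ so large that $\vartheta<1$ and $(2+2\vartheta)/(2m-\vartheta)\leq\gamma$. Then choose $a$ so that the first bound equals $\delta$. This proves $R_k(b,\delta)\leq C\delta^{-\gamma}$.

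Now suppose that $d\leq2m$, and let $a$ be small. Edgewise subdivision \cite{EG} cuts a simplex into arbitrarily small simplices of boundedly many shapes, compatibly on faces. Applied to a fixed smooth triangulation, it gives a triangulation of $\M$ whose simplices are uniformly bi-Lipschitz to regular simplices of side $\sqrt a$. For a simplex $T$ with barycentre $p$, put $u_T=e^{-\ii g_p/a}\psi$. When $|\psi|\leq1$, \eqref{eq:gp} shows that the bounds $|D_a\psi|\leq Ca^{-1/2}$ and $|\dd u_T|\leq Ca^{-1/2}$ are equivalent on any face of $T$, up to the constant.

We build $\psi$ with values in $S^{2m-1}$, obeying this bound, by induction over the skeleta of dimension $j\leq\min(d,2m-1)$. On the vertices it is arbitrary. Let $T$ be a $j$-simplex, rescaled to unit size, so that $u_T:\partial T\to S^{2m-1}$ is $C$-Lipschitz. Its image is covered by $Ct^{-(j-1)}$ balls of radius $t$, for every $t\leq1$. As $j-1<2m-1$, the image misses a spherical cap of radius at least $c$. The complement of that cap is bi-Lipschitz to a Euclidean ball, so $u_T$ extends over $T$ by coning, with a bounded Lipschitz constant.

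If $d<2m$, this defines $\psi$ on all of $\M$ with empty core, and we take $z=0$. If $d=2m$, write the points of each top simplex $T$ in its affine coordinates as $p+t(x-p)$, with $x\in\partial T$ and $t\in[0,1]$. Extend $u_T$ as $\min(1,\max(0,4t-1))\,u_T(x)$. The core then lies in the disjoint compact sets $\{t\leq\frac12\}$, and we choose a smooth $z$ equal to $g_p$ near each of them.

In both cases we obtain a $(c\sqrt a,C\sqrt a)$-pair. After decreasing $c$, Lemma \ref{lem:convert} applies, and gives $\norm{\omega'-\omega}_\infty\leq C\sqrt a$ and $\norm{\omega'-\omega}_{C^1}\leq C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}(i)]
By interpolation, the approximations just constructed satisfy
\[
\norm{\omega'-\omega}_{C^\alpha}\leq C\norm{\omega'-\omega}_\infty^{1-\alpha}\,\norm{\omega'-\omega}_{C^1}^\alpha\leq C\delta^{1-\alpha(1+\gamma)} .
\]
If $\alpha<1-1/k$, choose $\gamma>1/(k-1)$ with $\alpha(1+\gamma)<1$. If $d\leq2k-2$, choose $\gamma=0$. Then let $\delta\to0$.
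\end{proof}

\subsection{Obstruction above the Threshold}\label{app:rigid}

Fix $\Sigma$ with $\Hel_\Sigma(\omega)\neq0$. Constants may now depend on $\Sigma$. Every $\omega'\in\Ok_k$ has $\Hel_\Sigma(\omega')=0$. To see this, write $\omega'=\dd z+\beta$ as in \eqref{eq:clebsch}. The form $\beta$ is pulled back from $\R^{2m}$, so the $(2m+1)$-form $\beta\wedge(\dd\beta)^m$ vanishes. The remaining term $\dd z\wedge(\dd\beta)^m$ is exact.

\begin{proof}[Proof of Theorem \ref{thm:cost}(ii)]
Let $\omega'\in\Ok_k$ and $e=\omega'-\omega$. By Stokes' theorem,
\[
\frac{\dd}{\dd t}\Hel_\Sigma(\omega+te)=k\int_\Sigma e\wedge(\dd\omega+t\,\dd e)^{k-1}.
\]
Integrating over $t\in[0,1]$ gives
\begin{equation}\label{eq:uncertainty}
|\Hel_\Sigma(\omega)|\leq C\norm e_\infty\big(1+\norm e_{C^1}\big)^{k-1},
\end{equation}
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}(ii)]
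We use the extension argument for Jacobians (compare \cite{BN,Zus}). Let $S_t$, $0<t\leq1$, be a linear smoothing operator on 1-forms on $\Sigma$, built from a partition of unity and convolution at scale proportional to $t$ in charts. Put $S_0=I$. For a smooth form $\beta$, let $\tilde\beta=(1-t)S_t\beta$, viewed as a 1-form on $\Sigma\times[0,1]$. It is smooth up to the boundary, equals $\beta$ at $t=0$, and vanishes at $t=1$. The standard mollifier estimates give $|\dd\tilde\beta|\leq Ct^{\alpha-1}\norm\beta_{C^\alpha}$.

For a suitable orientation, Stokes' theorem gives $\Hel_\Sigma(\beta)=\int_{\Sigma\times[0,1]}(\dd\tilde\beta)^k$. Hence
\[
|\Hel_\Sigma(\omega)-\Hel_\Sigma(\omega')|\leq C\norm{\omega-\omega'}_{C^\alpha}\big(\norm\omega_{C^\alpha}+\norm{\omega'}_{C^\alpha}\big)^{k-1}\int_0^1t^{k(\alpha-1)}\,\dd t .
\]
The integral is finite for $\alpha>1-1/k$. So $\Hel_\Sigma$ vanishes on every drift that is a $C^\alpha$-limit of $\Ok_k$.
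\end{proof}

\subsection{Kernels with Two Orderings}\label{app:kernel}

Constants may now also depend on $\rho$ and on the bounds in Definition \ref{def:resolved}, and $\varepsilon$ is small. For $x\in\M$, let $\mathbb E$ denote expectation over a centred Gaussian vector $u\in T_x\M$ with covariance $\varepsilon\rho(x)^2I$. Define
\[
V_i(x)=\frac1{\varepsilon\rho(x)^2}\,\mathbb E\big[u\,\big(l_i(\exp_xu)-l_i(x)\big)\big].
\]

\begin{lemma}[Effective Drift]\label{lem:effective}
For a resolved family, uniformly on $\M$,
\[
L_\varepsilon f=(\tau_1V_1+\tau_2V_2)\cdot\nabla f+\tfrac12\rho^2\Delta f+O\big(\sqrt\varepsilon\,\norm f_{C^3}\big).
\]
\end{lemma}
\begin{proof}
Put $\ell=\rho(x)^{-2}\sum_i\tau_i(x)(l_i(y)-l_i(x))$, so that $|\ell|\leq C\dist(x,y)$. Points with $\dist(x,y)>\varepsilon^{1/3}$ contribute less than any power of $\varepsilon$. For the others write $y=\exp_xu$. Then $\norm{y-x}^2=|u|^2+O(|u|^4)$, and the volume density is $1+O(|u|^2)$. Up to a factor independent of $y$, the measure $K_\varepsilon(x,y)\,\dd y$ is therefore the Gaussian law of $u$ multiplied by
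\[
1+\ell+O\big(|u|^2+|u|^4/\varepsilon\big).
\]
This has total mass $1+O(\sqrt\varepsilon)$. Integrate against it the expansion
\[
f(y)-f(x)=\nabla f\cdot u+\tfrac12\nabla^2f(u,u)+O(|u|^3\norm f_{C^3}).
\]
The terms $\ell\,\nabla f\cdot u$ and $\frac12\nabla^2f(u,u)$ give $\varepsilon$ times the stated operator, and $\nabla f\cdot u$ has mean zero. Everything else is $O(\varepsilon^{3/2}\norm f_{C^3})$. Since the $V_i$ are bounded, dividing by the total mass does not change the order of the error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}(i)]
On $\Sph$ define
\[
U(\xi)=\operatorname{Re}\sum_{j=1}^N(\xi_j)^j,\qquad Q(\xi)=\frac12\sum_{j=1}^N|\xi_j|^{2j}>0,\qquad\Lambda=\max_\Sph|U/Q| .
\]
Along each orbit $\theta\mapsto e^{\ii\theta}\xi$, the function $U$ is a trigonometric polynomial with mean $0$ and mean square $Q$. With the upper sign for $i=1$ and the lower sign for $i=2$, put
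\[
w_i=\frac12\pm\frac U{4\Lambda Q},\qquad h_i=1-\frac{U^2}Q\pm2\Lambda U .
\]
Then $w_i\in[\frac14,\frac34]$, $w_1+w_2=1$ and $w_1h_1+w_2h_2=1$. Each $h_i$ has mean zero on every orbit. Thus $h_i=\sum_{0<|j|\leq2N}h_{ij}$, where the $h_{ij}$ are smooth, $h_{ij}(e^{\ii\theta}\xi)=e^{\ii j\theta}h_{ij}(\xi)$ and $h_{i,-j}=\overline{h_{ij}}$.

Take $a=\sqrt\varepsilon$, and define the real functions
\begin{equation}\label{eq:explicit}
\tau_i(x)=w_i(\xi_a(x)),\qquad l_i(x)=a\sum_{0<|j|\leq2N}\frac{e^{j^2\rho(x)^2|b(x)|^2/2}}{\ii j}\,h_{ij}(\xi_a(x)).
\end{equation}
By Lemma \ref{lem:phase} this family is resolved. The same lemma and \eqref{eq:gp} give
\[
\big|\xi_a(\exp_xu)-e^{\ii b(x)\cdot u/a}\xi_a(x)\big|\leq C\big(|u|/\sqrt a+|u|^2/a\big),
\]
the bound being trivial for $|u|\geq s_0$. Consequently
\[
l_i(\exp_xu)=a\sum_j\frac{e^{j^2\rho(x)^2|b(x)|^2/2}}{\ii j}\,h_{ij}(\xi_a(x))\,e^{\ii j\,b(x)\cdot u/a}+O\big(\sqrt a\,|u|+|u|^2\big).
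\]
Since $a^2=\varepsilon$, Gaussian integration by parts gives
\[
\mathbb E\big[u\,e^{\ii j\,b\cdot u/a}\big]=\varepsilon\rho^2\,\frac{\ii j}a\,e^{-j^2\rho^2|b|^2/2}\,b .
\]
Hence $V_i=h_i(\xi_a)\,b+O(\sqrt a)$, and so $\tau_1V_1+\tau_2V_2=b+O(\varepsilon^{1/4})$. Lemma \ref{lem:effective} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}(ii)]
Let $G(x,y)=\exp\big(-\norm{y-x}^2/(2\varepsilon\rho(x)^2)\big)$ and $P(x,y)=G(x,y)/\int_\M G(x,y')\,\dd y'$. Define the smoothed orderings $\tilde l_i(x)=\int_\M P(x,y)\,l_i(y)\,\dd y$. For $j\geq1$ we have
\[
\int_\M\nabla_x^jP\,\dd y=0,\qquad|\nabla_x^jP|\leq C_j\,\varepsilon^{-(d+j)/2}e^{-c\norm{y-x}^2/\varepsilon}.
\]
We may therefore subtract $l_i(x)$ from $l_i(y)$ inside each differentiated integral. The Lipschitz bound on $l_i$ then gives $\norm{\nabla^j\tilde l_i}_\infty\leq C_j\varepsilon^{(1-j)/2}$.

For $y=\exp_xu$ near $x$, we have $\nabla_x\log G=u/(\varepsilon\rho^2)+O(|u|^2/\varepsilon)$, and the mean of this quantity under $P(x,\cdot)$ is $O(1)$. Thus
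\[
\nabla_xP=P\left(\frac u{\varepsilon\rho^2}+O\big(1+|u|^2/\varepsilon\big)\right).
\]
Comparing $P$ with the Gaussian law as in Lemma \ref{lem:effective}, we find $\nabla\tilde l_i=V_i+O(\sqrt\varepsilon)$.

By Lemma \ref{lem:clebsch}, the drift $b'=\tau_1\nabla\tilde l_1+\tau_2\nabla\tilde l_2$ lies in $\Ok_2$. Put $e=b'-b$ and $\delta=\norm e_\infty$. Applying Lemma \ref{lem:effective} to the ambient coordinate functions gives $\delta\leq C(E_\varepsilon+\sqrt\varepsilon)$.

The family is resolved, so $\norm e_{C^j}\leq C_j\varepsilon^{-j/2}$. For $j\geq2$, interpolation gives $\norm e_{C^1}\leq C_j\delta^{1-1/j}\varepsilon^{-1/2}$. Inequality \eqref{eq:uncertainty} with $k=2$ now reads
\[
c\leq\delta+C_j\,\delta^{2-1/j}\varepsilon^{-1/2},
\]
so $\delta\geq c_j\varepsilon^{j/(4j-2)}$. This exponent is less than $\frac12$, and therefore $E_\varepsilon\geq c_j'\varepsilon^{j/(4j-2)}$ for small $\varepsilon$. Given $\gamma>\frac14$, choose $j$ with $j/(4j-2)<\gamma$.
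\end{proof}

\end{document}
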